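# How many examples does it take to learn a cut, a flow, or a matching? Square-root generalization bounds for totally unimodular programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictors compute their output by solving a combinatorial problem whose costs come from a learned model. Images are segmented by minimum cuts, words are aligned by matchings, and goods are routed by minimum-cost flows. Without a margin assumption, the known generalization guarantees for these predictors scale with the number $d$ of parameters times the logarithm of the number of feasible solutions, which is linear in the problem size. How the sample complexity really grows with the problem size has remained open.

We resolve this question, up to logarithmic factors, for the class of totally unimodular 0/1 programs: it grows as the square root. If the constraint matrix has $m$ columns and rank $r$, then for every bounded loss the pseudo-dimension is $O(d\sqrt r\log^{3/2}m)$. Conversely, for some such programs every learner needs $\Omega(d\sqrt r/\epsilon^2)$ examples. For graph-cut segmentation of a cube of $n$ voxels, our bounds are $\Omega(d\sqrt n)$ and $O(d\sqrt n\log n)$. For matchings and flows we obtain sublinear upper bounds, though not matching lower bounds. In particular, every planar projection of the Birkhoff polytope has $2^{\tilde O(\sqrt n)}$ vertices, improving on $2^{O(n)}$.

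## 1 Introduction

Learning systems often end with a call to a combinatorial solver. A model maps the input to a vector of costs, and the solver returns the cheapest feasible solution. In *structured prediction*, this solution is compared with a ground-truth labeling [25]. In *predict-then-optimize*, it is evaluated under true costs that are revealed later [10]. In both settings the model is tuned on a training set, and we would like to know how large that set must be.

The difficulty is that the solver's output is discontinuous in the model's parameters. The standard analysis handles this by comparing every pair of solutions in the feasible set $\mathcal Y$. With $d$ parameters, it shows that roughly $d\log|\mathcal Y|/\epsilon^2$ examples suffice for excess loss $\epsilon$ [3, 10, 15]. For a segmentation problem, $\log|\mathcal Y|$ is the number of pixels. The accompanying minimax lower bounds do not have this factor [5, 15].

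For arbitrary feasible sets the factor is necessary (Remark 3.8). The feasible sets of cuts, flows, and matchings, however, are described by *totally unimodular* matrices. This is the property that makes them easy to optimize over. We determine how much it helps statistically.

### 1.1 Our contributions

Let $\mathcal Y=\{y\in\{0,1\}^m: Ay=b\}$, where $A$ is totally unimodular of rank $r$. Our main theorem implies that
$$O\left(\frac{d\sqrt r\log^{3/2}m+\log(1/\delta)}{\epsilon^2}\right)$$
examples suffice for uniform convergence with probability $1-\delta$. This holds for every distribution and every loss with range $[0,1]$, with no condition on margins, norms, or numerical precision. By comparison, $\log|\mathcal Y|$ can be of order $r$ or larger.

We also exhibit programs with at most $3r$ variables for which every learner, proper or not, needs $\Omega((d\sqrt r+\log(1/\delta))/\epsilon^2)$ examples. The worst-case sample complexity over totally unimodular programs with $m$ variables is therefore $\tilde\Theta(d\sqrt m/\epsilon^2)$.

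**Proof insights.** The elementary moves between feasible solutions are the *circuits* of $A$; for matchings, these are cycles. There are only $m^{O(\ell)}$ circuits of length at most $\ell$, so we can afford to record the approximate ratios of all their costs. This says little about any one long circuit. Nevertheless, we prove that it confines the optimal solution to a list of size $2^{\tilde O(r/\ell)}$.

To do so, we show that any set of candidates is split by a linear function that nearly vanishes on the relevant short circuits. Such a function is essentially determined by its values on a subsystem with no short circuits, whose kernel has dimension only $\tilde O(r/\ell)$. Hence the splitting cannot continue for long. Setting $\ell\approx\sqrt r$ balances the two costs.

**Graph cuts.** For graph-cut predictors on a connected graph with edge set $E$, we sharpen the pseudo-dimension bound to $O(d\sqrt{|E|}\log|E|)$. We prove a lower bound of $\Omega(dh)$ whenever the graph has a clique minor of order $h$. These bounds differ by one logarithmic factor on three-dimensional grids.

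**Matchings and flows.** For assignment problems with $n$ items, the pseudo-dimension is $O(d\sqrt n\log^{3/2}n)$. A similar bound holds for minimum-cost flows with polynomially bounded capacities.

### 1.2 Additional related research

**Generalization guarantees with a solver in the loop.** El Balghiti et al. [10] and Hu, Kallus, and Mao [15] prove bounds that depend on the logarithm of the number of vertices of the feasible polytope. Bello, Ghoshal, and Honorio [5] prove lower bounds for pairwise factor graphs under the Hamming loss and raise the question of tightness. Daniely and Shalev-Shwartz [9] remove the dependence on $|\mathcal Y|$ in the realizable case using a compression scheme. Margin bounds [8] depend on a scale and are incomparable with ours.

Balcan et al. [3] bound the pseudo-dimension of a parameterized algorithm by fixing each instance, partitioning the parameter space, and overlaying the partitions. We use this technique in two stages, refining the partition as Bartlett, Maiorov, and Meir [4] do for neural networks.

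**Parametric optimization.** Carstensen [7] showed that a minimum cut can change exponentially often as one parameter varies; see also Mulmuley [18]. Our lower bound combines a construction of this kind with bit extraction [4]. Hrubeš and Yehudayoff [14] ask how many vertices a planar projection of the Birkhoff polytope can have, and place the answer between $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$. Recent work [20] bounds the number of regions of a parametric linear program when the polytope has few edge directions or the objectives are bounded integers. We assume neither.

**Short circuits.** Fenner, Gurjar, and Thierauf [12] and Gurjar, Thierauf, and Vishnoi [13] isolate an optimal solution by giving short circuits nonzero cost. The averaging step in Claim 3.5 is a quantitative relative of their argument. The greedy procedure in Claim 3.6 is the spanner construction of Althöfer et al. [1]. For graphs, Lemma 3.4 is a form of the classical girth bound [6, 11]. Kashyap [16] used Seymour's decomposition to extend such bounds to regular codes of constant rate. We need vanishing rate, so we include a proof.

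## 2 Notation and problem statement

A matrix is *totally unimodular* if all of its square submatrices have determinant $0$ or $\pm1$. Fix such a matrix $A$, with $m\ge2$ columns and rank $r\ge1$, and an integer vector $b$ for which
$$\mathcal Y=\{y\in\{0,1\}^m:Ay=b\}$$
is nonempty. For $c\in\mathbb R^m$, let $\mathrm{opt}(c)$ be the lexicographically smallest minimizer of $\langle c,y\rangle$ over $\mathcal Y$. We use two standard facts [22, Chapter 19].

1. The convex hull of $\mathcal Y$ is $\{y\in[0,1]^m:Ay=b\}$.
2. Every nonzero vector in $\ker A$ with inclusion-minimal support is a multiple of a vector with entries in $\{0,\pm1\}$.

We call the $\{0,\pm1\}$ vectors in the second fact *circuits*. Their supports are the minimal dependent sets of columns, and each support carries two circuits $\pm C$. The *length* of a circuit is the size of its support. A set of columns *contains* a circuit if it contains the circuit's support. The *nullity* of a set of columns is its size minus its rank.

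A *cost model* is a family of maps $c_\rho:\mathcal X\to\mathbb R^m$ indexed by parameters $\rho$. We say that it has *dimension* $d\geq 1$ if the functions
$$(x,a)\mapsto \mathbb I\{\langle a,c_\rho(x)\rangle>0\},\qquad (x,a)\in\mathcal X\times\mathbb R^m,$$
have VC-dimension at most $d$. A similar measure is used in [15]. The main example is an *affine* model, where $\rho\in\mathbb R^d$ and $c_\rho(x)$ is affine in $\rho$ for every $x$. Such a model has dimension $d$ [2, Chapter 3].

An example is a pair $(x,z)$, and a loss is any function $L(y,z)\in[0,1]$. We study the class $\mathcal U$ of functions
$$u_\rho(x,z)=L\big(\mathrm{opt}(c_\rho(x)),z\big).$$
Its *pseudo-dimension* $\mathrm{Pdim}(\mathcal U)$ is the VC-dimension of the functions $(x,z,t)\mapsto\mathbb I\{u_\rho(x,z)\ge t\}$. Under the usual measurability conditions, $O((\mathrm{Pdim}(\mathcal U)+\log(1/\delta))/\epsilon^2)$ independent examples ensure that, with probability $1-\delta$, every empirical loss is within $\epsilon$ of its expectation [17].

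An *$(\epsilon,\delta)$-learner* must, for every distribution, return with probability $1-\delta$ a predictor whose expected loss is at most $\inf_\rho\mathbb E[u_\rho]+\epsilon$. The predictor may be any function from $\mathcal X$ to $\mathcal Y$.

Finally, Sauer's lemma [21] states that a class of VC-dimension $d$ labels $t$ points in at most $\Phi_d(t)=\sum_{i\le d}\binom ti$ ways. We have $\Phi_d(t)\le(t+1)^d$, and $\Phi_d(t)\le(et/d)^d$ when $t\ge d$.

## 3 Generalization guarantees for totally unimodular programs

Fix an integer $\ell\ge1$, and call a circuit *short* if its length is at most $\ell$. Let $k(\ell)$ be the largest nullity of a set of columns that contains no short circuit.

**Theorem 3.1.** *For every cost model of dimension $d$, every loss, and every $\ell\ge1$,*
$$\mathrm{Pdim}(\mathcal U)=O\big(d\,(\ell+k(\ell))\log m\big).$$
*In particular, $\mathrm{Pdim}(\mathcal U)=O(d\sqrt r\log^{3/2}m)$.*

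We first specify what we record about a cost vector. Throughout, $B=44m^3$ and $M=m^2B$.

**Definition 3.2.** Let
$$\mathcal A=\{MC-jC' : C,C'\text{ short circuits},\ j\in\{0,1,\dots,M\}\}.$$
The *type* of $c\in\mathbb R^m$ is the collection of signs, in $\{-,0,+\}$, of $\langle a,c\rangle$ for $a\in\mathcal A$.

The set $\mathcal A$ is closed under negation. There are at most $2m^\ell$ short circuits, so $|\mathcal A|\le4m^{2\ell}(M+1)$.

The theorem rests on two lemmas. The first is our main structural result.

**Lemma 3.3.** *As $c$ ranges over the vectors of any one type, $\mathrm{opt}(c)$ takes at most $B^{2k(\ell)}$ values.*

The second is proved in Appendix A.

**Lemma 3.4.** *Let $\Lambda=2\log_2m+4$ and $\ell=\lceil2\sqrt{r\Lambda}\rceil$. Then $k(\ell)\le\sqrt{r\Lambda}$.*

*Proof of Lemma 3.3.* Fix a type, let $\mathcal L$ be the set of values that $\mathrm{opt}$ takes on it, and write $k=k(\ell)$.

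We begin by removing ties. Let $w=(2^{-1},\dots,2^{-m})$, so that $\langle w,\cdot\rangle$ orders $\{0,1\}^m$ lexicographically. For each $y\in\mathcal L$, choose $c$ of the given type with $\mathrm{opt}(c)=y$, and set $c_y=c+\eta w$. Take $\eta>0$ small enough that $y$ minimizes $\langle c_y,\cdot\rangle$ and no nonzero sign in the type changes. Each zero sign becomes the sign of $\langle a,w\rangle$, so the vectors $c_y$ still share a common type. Since $\langle w,C\rangle\ne0$ for every circuit, we also have $\langle c_y,C\rangle\neq0$ for every short circuit.

The rest of the proof has two steps.

1. Claim 3.5 splits any subset of $\mathcal L$ using a linear function that is small on short circuits.
2. Claim 3.6 shows that repeated splitting ends within $2k$ rounds.

For $S\subseteq\mathcal L$, let $F(S)$ be the set of coordinates that are not constant on $S$.

**Claim 3.5.** *For every $S\subseteq\mathcal L$ with $|S|\ge2$, there is a vector $\phi\in\mathbb R^m$ such that*

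- *$\max_{y,y'\in S}\langle\phi,y-y'\rangle=1$, and*
- *$|\langle\phi,C\rangle|\le m/M$ for every short circuit $C$ contained in $F(S)$.*

*Proof of Claim 3.5.* If $F(S)$ contains no short circuit, let $\phi$ be the unit vector of any coordinate in $F(S)$.

Otherwise, the common type determines the order of the costs of the short circuits (take $j=M$ in Definition 3.2). Hence a single circuit $C^*$ has the largest cost among the short circuits in $F(S)$ under every $c_y$. This cost is positive, because circuits come in opposite pairs and short circuits have nonzero cost. Let $\hat c_y=c_y/\langle c_y,C^*\rangle$.

For a short circuit $C$ in $F(S)$, the number $\langle\hat c_y,C\rangle$ lies in $[-1,1]$. Taking $C'=\pm C^*$ in Definition 3.2 shows that its position relative to every multiple of $1/M$ in $[-1,1]$ does not depend on $y$. Therefore
$$|\langle\hat c_y-\hat c_{y'},C\rangle|\le1/M\qquad\text{for all }y,y'\in S.\tag{1}$$

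Let $t\le m$ be the length of $C^*$. Every coordinate $e$ in its support takes both values on $S$. We can therefore choose $y^{(e)}\in S$ whose $e$th entry is $1$ if $C^*[e]=1$, and $0$ if $C^*[e]=-1$. The vector
$$\bar y=\frac1t\Big(\sum_e y^{(e)}-C^*\Big)$$
lies in $[0,1]^m$ and satisfies $A\bar y=b$, so it is in the convex hull of $\mathcal Y$.

Fix any $y\in S$. Its optimality gives $\langle\hat c_y,\bar y-y\rangle\ge0$, that is,
$$\sum_e\langle\hat c_y,y^{(e)}-y\rangle\ge1.$$
Some $y'=y^{(e)}$ thus satisfies $\langle\hat c_y,y'-y\rangle\ge1/m$. The optimality of $y'$ gives $\langle\hat c_{y'},y'-y\rangle\le0$. Consequently, the values of $\langle\hat c_y-\hat c_{y'},\cdot\rangle$ on $S$ span an interval of some length $\Delta\ge1/m$. By (1), the vector $\phi=(\hat c_y-\hat c_{y'})/\Delta$ has both properties. ∎

We use the claim to build a tree with root $\mathcal L$. At a node $S$ with $|S|\ge2$, the values of $\langle\phi,\cdot\rangle$ span an interval of length one. Partition this interval into $B$ intervals of length $1/B$, and let the corresponding nonempty subsets of $S$ be its children. Every child is a proper subset, so the tree is finite and its leaves are the singletons of $\mathcal L$.

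**Claim 3.6.** *The tree has depth at most $2k$.*

*Proof of Claim 3.6.* Suppose that some path has $D=2k+1$ internal nodes $S_1\supset\dots\supset S_D$. Note that $D\le3m$. Let $F_i=F(S_i)$, so that $F_1\supseteq\dots\supseteq F_D$. Let $\phi_i$ be the vector used at $S_i$, and let $g_i$ be a difference of two members of $S_i$ that maximizes $\langle\phi_i,\cdot\rangle$. Then $g_i\in\ker A$ has entries in $\{0,\pm1\}$ and is supported in $F_i$. By construction,
$$\langle\phi_i,g_i\rangle=1,\qquad|\langle\phi_i,g_j\rangle|\le1/B\quad\text{for }j>i.\tag{2}$$

We now move these vectors into a space of dimension at most $k$. Order the columns in $F_1$ so that each $F_j$ is an initial segment. Starting from $T=\emptyset$, scan them in this order, and add $e$ to $T$ unless $T\cup\{e\}$ contains a short circuit. In that case the circuit must use $e$; call it $C_e$, with its sign chosen so that $C_e[e]=1$.

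The final set $T$ contains no short circuit, so its nullity is at most $k$. For $e\in F_j\setminus T$, the circuit $C_e$ uses only $e$ and earlier columns of $T$, so it is contained in $F_j$. Define
$$h_j=g_j-\sum_{e\in F_j\setminus T}g_j[e]\,C_e.$$
This is an integer vector in $\ker A$. It is supported in $T$, and its entries have absolute value at most $m$.

For $j\ge i$, every circuit in this sum is contained in $F_i$. Claim 3.5 then gives $|\langle\phi_i,g_j-h_j\rangle|\le m^2/M=1/B$. Together with (2), this yields
$$\langle\phi_i,h_i\rangle\ge1-1/B,\qquad|\langle\phi_i,h_j\rangle|\le2/B\quad\text{for }j>i.\tag{3}$$

Let $Q=7m^2$, and consider the sums $\sum_j\lambda_jh_j$ for $\lambda\in\{0,\dots,Q-1\}^D$. If $\lambda$ and $\lambda'$ first differ at index $i$, then (3) gives
$$\Big|\Big\langle\phi_i,\sum_j(\lambda_j-\lambda'_j)h_j\Big\rangle\Big|\ge1-\frac{1+2QD}{B}\ge1-\frac{1+42m^3}{44m^3}>0.$$
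So there are $Q^{2k+1}$ distinct sums.

On the other hand, the kernel vectors supported in $T$ form a space of dimension at most $k$, so they are determined by some set of at most $k$ coordinates. Every coordinate of every sum is an integer of absolute value at most $QDm\le3m^2Q$. There are therefore at most $(6m^2Q+1)^k\le Q^{2k}$ distinct sums, a contradiction. ∎

A tree with depth at most $2k$ and at most $B$ children per node has at most $B^{2k}$ leaves. This proves Lemma 3.3. ∎

*Proof of Theorem 3.1.* Let $K=\max\{4m^{2\ell}(M+1),\,B^{4k(\ell)}\}$, so that $\log K=O((\ell+k(\ell))\log m)$. Fix inputs $x_1,\dots,x_N$. We partition the parameter space in two stages.

First, group the parameters by the types of $c_\rho(x_1),\dots,c_\rho(x_N)$. Because $\mathcal A=-\mathcal A$, these types are determined by the bits $\mathbb I\{\langle a,c_\rho(x_i)\rangle>0\}$ for $a\in\mathcal A$ and $i\le N$. By Sauer's lemma, there are at most $\Phi_d(NK)$ groups.

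Next, fix a group. Lemma 3.3 provides lists $\mathcal L_i$ of size at most $B^{2k(\ell)}$ that contain $\mathrm{opt}(c_\rho(x_i))$ throughout the group. The solver's output on $x_i$ is the lexicographically smallest minimizer within $\mathcal L_i$. It is thus determined by the at most $K$ bits $\mathbb I\{\langle y-y',c_\rho(x_i)\rangle>0\}$ for $y,y'\in\mathcal L_i$. Applying Sauer's lemma within each group, we obtain
$$\Big|\Big\{\big(\mathrm{opt}(c_\rho(x_1)),\dots,\mathrm{opt}(c_\rho(x_N))\big):\rho\Big\}\Big|\le\Phi_d(NK)^2.\tag{4}$$

The outputs determine the losses. If $N\ge d$ examples are shattered, then $2^N\le(eNK/d)^{2d}$, which forces $N/d=O(\log K)$. This is the first bound. The second follows from Lemma 3.4. ∎

The proof treats each input separately, so it also allows $A$ and $b$ to vary with the input under common bounds on $m$ and $r$. The next theorem shows that the square root cannot be improved.

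**Theorem 3.7.** *For all $r\ge6$ and $d\ge1$, there are a totally unimodular program with rank at most $r$ and at most $3r$ columns, an affine model with $d$ parameters, and a loss such that $\mathrm{Pdim}(\mathcal U)=\Omega(d\sqrt r)$. For $\epsilon$ and $\delta$ below an absolute constant, every $(\epsilon,\delta)$-learner for this problem needs $\Omega((d\sqrt r+\log(1/\delta))/\epsilon^2)$ examples.*

*Proof.* Apply Theorem 4.2 below to the complete graph on $4h$ vertices, where $h$ is the largest integer with $\binom{4h}2\le r$. The corresponding program (6) has rank $\binom{4h}{2}$ and at most $3r$ columns. ∎

**Remark 3.8.** Some restriction on $\mathcal Y$ is necessary. Let $\mathcal Y\subseteq\{0,1\}^{3h}$ consist of the binary encodings of the pairs $(t,t^2)$ for $0\le t<2^h$. The cost $t^2-2\rho[a]t$ is linear in the encoding, and for an integer $\rho[a]$ in this range it is minimized at $t=\rho[a]$. A loss that reads a specified bit of $t$ therefore has pseudo-dimension at least $dh=dm/3$.

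## 4 Parameterized graph cuts

Let $G=(V,E)$ be a connected graph with at least two edges. A *graph-cut predictor* returns the lexicographically smallest labeling $y\in\{0,1\}^V$ that minimizes
$$\sum_{v\in V}\alpha_vy_v+\sum_{uv\in E}w_{uv}|y_u-y_v|.\tag{5}$$
The cost model supplies the vertex costs $\alpha_v\in\mathbb R$ and the edge weights $w_{uv}\ge0$.

To express this in our setting, orient the edges arbitrarily. For each edge $uv$, introduce binary slack variables $s_{uv}$ and $s'_{uv}$, both with cost $w_{uv}$, and require
$$y_u-y_v=s_{uv}-s'_{uv}.\tag{6}$$
The constraint matrix is a transposed incidence matrix with $-I$ and $I$ appended, so it is totally unimodular. It has rank $|E|$ and $m=|V|+2|E|$ columns. If the vertex variables are ordered first, the vertex part of $\mathrm{opt}$ is exactly the graph-cut prediction.

### 4.1 A tighter guarantee for graph cuts

**Corollary 4.1.** *For graph-cut predictors on $G$, with any cost model of dimension $d$ and any loss, $\mathrm{Pdim}(\mathcal U)=O(d\sqrt{|E|}\log|E|)$.*

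*Proof.* We show that $k(\ell)\le2m/\ell$ for $\ell\ge2$. Theorem 3.1 with $\ell=\lceil\sqrt m\rceil$ then gives the result.

Let $T$ contain no short circuit. The two slack variables of an edge form a circuit, so $T$ contains at most one of them. A kernel vector supported in $T$ is therefore determined by its vertex part. That part is constrained only to vanish on vertices outside $T$ and to be constant across edges with no slack variable in $T$.

Consider the components of the spanning subgraph formed by those edges. The indicators of the components lying entirely in $T$ extend to a basis of the kernel vectors supported in $T$. The support of each basis vector contains a circuit, so it has more than $\ell$ elements. Each variable occurs in at most two of these supports. The basis thus has at most $2m/\ell$ vectors. ∎

### 4.2 A lower bound from clique minors

A graph has a *$K_t$ minor* if it has $t$ disjoint connected vertex sets with an edge between every two of them. The *Hamming loss* $L(y,z)$ is the fraction of vertices on which $y$ differs from a labeling $z$. It is affine in $y$, so the following theorem also applies to predict-then-optimize.

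**Theorem 4.2.** *Suppose that $G$ is connected and has a $K_{4h}$ minor. For every $d$, there is an affine model with $d$ parameters for which graph-cut predictors under the Hamming loss satisfy $\mathrm{Pdim}(\mathcal U)\ge dh$. For $\epsilon$ and $\delta$ below an absolute constant, every $(\epsilon,\delta)$-learner needs $\Omega((dh+\log(1/\delta))/\epsilon^2)$ examples.*

*Proof.* We construct a cut problem that reads off one binary digit of a parameter, and then embed it in $G$.

**Setup.** Let $\theta\in\{0,\dots,2^h-1\}$ have binary digits $\beta_1,\dots,\beta_h$, most significant first. For $s\in\{0,1\}^h$, define
$$t_i(s)=\theta+\tfrac12-2^{h-i}-\sum_{j<i}2^{h-j}s_j.$$
Then $t_i(\beta)\ge\frac12$ if $\beta_i=1$, and $t_i(\beta)\le-\frac12$ if $\beta_i=0$.

Fix an index $p\le h$. For binary variables $\sigma,\tau\in\{0,1\}^h$ and $\omega\in\{0,1\}$, let
$$H_i=\tau_i\,t_i(\sigma)-\sigma_i\,t_i(\mathbf 1-\tau)\quad(i\le h),\qquad H_{h+1}=\omega\left(\tfrac12-\sigma_p\right),$$
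and let $H=\sum_{i=1}^{h+1}\eta^iH_i$. We claim that for small enough $\eta>0$, the unique minimizer of $H$ is
$$\sigma=\beta,\qquad\tau=\mathbf 1-\beta,\qquad\omega=\beta_p.\tag{7}$$

Regard $(\sigma_i,\tau_i)$ as level $i$ and $\omega$ as level $h+1$. The term $H_i$ depends only on levels up to $i$. If the earlier levels agree with (7), then $H_i=(\tau_i-\sigma_i)t_i(\beta)$ for $i\le h$, and $H_{h+1}=\omega(\frac12-\beta_p)$. In either case, departing from (7) at level $i$ increases $H_i$ by at least $\frac12$.

An assignment that first departs from (7) at level $i$ therefore pays at least $\eta^i/2$. The later terms change by $O(\eta^{i+1})$, with a constant depending only on $h$. This proves the claim for all $\theta$ and $p$ simultaneously.

Every quadratic monomial in $H$ has a negative coefficient that does not depend on $\theta$. For binary variables, $-2ss'=|s-s'|-s-s'$. So $H$ has the form (5), with fixed nonnegative edge weights and vertex costs that are affine in $\theta$.

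**Embedding.** Since $G$ is connected, we can grow the $4h$ sets of the minor until they partition $V$. Assign the $2h$ smallest sets to the variables $\sigma_i$ and $\tau_i$. Merge the others into a connected set $V_0$ and assign it to $\omega$. Then $|V_0|\ge|V|/2$.

Place each vertex cost of $H$ on one vertex of the corresponding set. Place each edge weight of $H$ on one edge between the corresponding sets, and give the other edges between sets weight zero. Give the edges inside each set a weight so large that, for all $\theta\in\{0,\dots,2^h-1\}$, every minimizer is constant on each set. The resulting predictor labels all of $V_0$ with $\beta_p$.

**Shattering.** For $a\le d$ and $p\le h$, let $x_{a,p}$ be this instance with $\theta=\rho[a]$. By choosing the digits of $\rho[1],\dots,\rho[d]$, we can prescribe the label of $V_0$ on all $dh$ instances independently.

Against the all-zero labeling, the Hamming loss is at least $\frac12$ when $V_0$ has label $1$. Otherwise it is less than $\frac12$, because $V_0$ and at least one other set have label $0$. Hence $\mathrm{Pdim}(\mathcal U)\ge dh$.

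**Arbitrary learners.** Agnostic learning of all binary classifiers on $D$ points requires $\Omega((D+\log(1/\delta))/\epsilon^2)$ examples for small $\epsilon$ and $\delta$ [2, Chapter 5]. We reduce from this problem with $D=dh$. Given a binary example $(x_{a,p},\xi)$, let $z$ equal $\xi$ on $V_0$ and consist of independent fair bits elsewhere.

If a predictor labels a fraction $\pi(x)$ of $V_0$ with $1$, its expected Hamming loss is
$$\frac{1-\gamma}2+\gamma\,\mathbb E|\pi(x)-\xi|,\qquad\text{where }\gamma=\frac{|V_0|}{|V|}\ge\frac12.$$
By shattering, some parameter realizes the Bayes classifier $\xi^*$ on $V_0$. The predictor's excess Hamming loss is therefore
$$\gamma\,\mathbb E\Big[\big|2\Pr[\xi=1\mid x]-1\big|\cdot|\pi(x)-\xi^*(x)|\Big].$$
Rounding $\pi(x)$ to the nearest bit at most doubles $|\pi(x)-\xi^*(x)|$. Excess Hamming loss $\epsilon$ thus yields a binary classifier with excess error at most $4\epsilon$, and the bound follows. ∎

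### 4.3 Volumetric segmentation

**Corollary 4.3.** *Let $G$ be the $s\times s\times s$ grid, with $n=s^3$ and $s\ge16$. For a fixed small $\delta$ and all small $\epsilon$, the sample complexity of graph-cut prediction under the Hamming loss, in the worst case over affine models with $d$ parameters, is $\Omega(d\sqrt n/\epsilon^2)$ and $O(d\sqrt n\log n/\epsilon^2)$.*

*Proof.* The upper bound follows from Corollary 4.1. For the lower bound, we need a clique minor of order $\Omega(\sqrt n)$. Such minors are known [24], and we give a short construction.

Let $q=\lfloor\sqrt s/2\rfloor$. The grid contains a copy of the integer box $[-q,2q^2]^2\times[0,2q^2-1]$. Assign a distinct even height $\zeta(a,a')$ to each pair $a,a'\in\{1,\dots,q\}$. For $i,i'\in\{1,\dots,q^2\}$, define two families of sets, where $*$ ranges over the box:

- $R_{a,i}$ consists of the line $(-a,2i-1,*)$ and the lines $(*,2i,\zeta(a,a'))$ for all $a'$.
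- $R'_{a',i'}$ consists of the line $(2i'-1,-a',*)$ and the lines $(2i',*,\zeta(a,a')+1)$ for all $a$.

These sets are connected and pairwise disjoint. The vertical edge leading up from $(2i',2i,\zeta(a,a'))$ joins $R_{a,i}$ to $R'_{a',i'}$. The unions $R_{a,i}\cup R'_{a,i}$ therefore form a $K_{q^3}$ minor, and Theorem 4.2 applies. ∎

## 5 Parameterized matchings and flows

Assignment problems are used to predict alignments and rankings, and minimum-cost flows to predict routing decisions. Theorem 3.1 applies to both directly.

**Corollary 5.1.** *For any cost model of dimension $d$ and any loss, the following hold.*

1. *For minimum-cost perfect matchings between two sets of $n\ge2$ items, $\mathrm{Pdim}(\mathcal U)=O(d\sqrt n\log^{3/2}n)$.*
2. *For integral minimum-cost flows in a simple directed graph with $n\ge2$ nodes, integer demands, and integer capacities at most $U$, $\mathrm{Pdim}(\mathcal U)=O(d\sqrt n\log^{3/2}(nU))$.*

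*Proof.* The incidence matrix of the complete bipartite graph is totally unimodular, with $n^2$ columns and rank $2n-1$. For flows, replace each arc by parallel unit-capacity arcs of the same cost, listed consecutively. The resulting incidence matrix is totally unimodular, with at most $n^2U$ columns and rank less than $n$. ∎

With a single input, our counting argument also improves the upper bound of Hrubeš and Yehudayoff [14].

**Corollary 5.2.** *Every linear image of $\mathrm{conv}(\mathcal Y)$ in $\mathbb R^d$ has at most $2^{O(d\sqrt r\log^{3/2}m)}$ vertices. In particular, every planar projection of the Birkhoff polytope of $n\times n$ doubly stochastic matrices has at most $2^{O(\sqrt n\log^{3/2}n)}$ vertices.*

*Proof.* Let $P$ be the linear map. Each vertex of the image uniquely minimizes some linear function $\langle\rho,\cdot\rangle$, so it equals $P\,\mathrm{opt}(P^\top\rho)$. Apply (4) with $N=1$ and with $\ell$ as in Lemma 3.4. ∎

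## 6 Conclusions

We showed that the worst-case sample complexity of learning the costs of a totally unimodular 0/1 program grows as the square root of the program's size, up to logarithmic factors. The key fact is that approximate costs of the short circuits leave only a short list of possible optimal solutions. Graph cuts attain the bound, already on three-dimensional grids.

Our lower bound does not apply to matchings or flows, and we do not know whether their sample complexity grows polynomially or only polylogarithmically with the number of nodes. It would also be interesting to close the remaining logarithmic gap for graph cuts.

## A Additional details about the main theorem

The columns of a totally unimodular matrix form a *regular matroid*. In this appendix, circuits are sets of elements. Regular matroids are binary, and they are closed under minors and duality. We use the following form of Seymour's decomposition theorem, where $\mathrm{rk}$ denotes the rank function.

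**Theorem A.1** (Seymour [23]; see also [19, Chapter 13]). *A regular matroid on a ground set $E$ is graphic, is cographic, is isomorphic to $R_{10}$, or admits a partition $(E_1,E_2)$ of $E$ such that*
$$\lambda:=\mathrm{rk}(E_1)+\mathrm{rk}(E_2)-\mathrm{rk}(E)\le2\qquad\text{and}\qquad|E_1|,|E_2|\ge2^\lambda.$$

**Lemma A.2.** *Let $m\ge2$ and $\Lambda=2\log_2m+4$. Consider a regular matroid with at most $m$ elements and nullity $k\ge1$. If the elements have nonnegative weights and every circuit has weight at least $\Lambda$, then the total weight is at least $k+2$.*

*Proof.* We use induction on the number of elements, with $m$ fixed. If $k=1$, there is a circuit, and its weight is at least $\Lambda\ge3$. Suppose that $k\ge2$. Each of the following cases follows from the inductive hypothesis.

- If an element is a coloop, delete it. The nullity does not change.
- If an element is not a coloop and has weight at least one, delete it. The nullity drops by one and the weight drops by at least one.
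- If $\{e,f\}$ is a cocircuit, contract $f$ and add its weight to $e$. Every circuit contains both elements or neither, so the condition on circuit weights is preserved. The nullity and total weight do not change.

We may therefore assume that the dual matroid is simple and that every weight is less than one. In particular, every circuit has more than $\Lambda$ elements. We now go through the cases of Theorem A.1.

*The matroid is $R_{10}$.* This is impossible, because $R_{10}$ has a circuit with four elements.

*The matroid is graphic.* Represent it by a graph without isolated vertices. The graph is simple, since its circuits are long. It has minimum degree at least three, since the dual matroid is simple. So it has fewer than $m$ vertices. There are more than $m$ non-backtracking walks of length $\lceil\log_2m\rceil$ from any vertex, and two of them must have the same endpoint. Their union contains a cycle of length at most $2\lceil\log_2m\rceil\le\Lambda$, a contradiction.

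*The matroid is cographic.* Its circuits are the minimal cuts of a connected graph with $k+1$ vertices. The edges leaving any vertex contain such a cut. Summing over vertices shows that the total weight is at least $\Lambda(k+1)/2\ge k+2$.

*There is a partition $(E_1,E_2)$.* Let $\mathrm{rk}^*$ be the dual rank function. For each $i$,
$$\lambda=\mathrm{rk}(E_i)+\mathrm{rk}^*(E_i)-|E_i|.$$
If $E_i$ were independent, it would have dual rank $\lambda$. Since the dual is simple and binary, this would give $|E_i|\le2^\lambda-1$, which is false. So the restrictions to $E_1$ and $E_2$ have nullities $k_1,k_2\ge1$. By the definition of $\lambda$, we have $k=k_1+k_2+\lambda$. By induction, the total weight is at least $(k_1+2)+(k_2+2)\ge k+2$. ∎

*Proof of Lemma 3.4.* If $r<\Lambda$, then $\ell\ge2r\ge r+1$. Every circuit is then short, so $k(\ell)=0$.

Otherwise $\ell\ge2\Lambda$. Let $T$ be a set of columns with nullity $k\ge1$ that contains no short circuit, and give each of its elements weight $\Lambda/\ell$. Since $|T|\le r+k$, Lemma A.2 gives
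$$k\le\frac{\Lambda(r+k)}\ell\le\frac{\Lambda r}\ell+\frac k2.$$
Hence $k\le2\Lambda r/\ell\le\sqrt{r\Lambda}$. ∎
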